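# Safe Linear Stochastic Bandits: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Safe Exploration and Greedy Exploitation (SEGE) algorithm of Khezeli and Bitar has expected regret $O(\sqrt T\log T)$ over $T$ stages. The original analysis uses matrix concentration to show that exploration raises the minimum eigenvalue of the information matrix. We observe that no such growth estimate is needed. Exploring while that eigenvalue is small adds a large expected amount to the elliptical potential, whose total is only logarithmic in $T$. The same potential controls the estimation error. The resulting regret proof uses only first and second moments, and covers every tuning of the algorithm and every sequence of risk levels allowed by the original theorem.

## 1 Introduction

We revisit the safe linear stochastic bandit problem of Khezeli and Bitar (2020). A learner maximizes an unknown linear reward over an ellipsoid. At each stage, the expected reward of its arm must clear a fixed threshold with a prescribed probability. The SEGE algorithm plays the greedy arm if that arm is certified to be safe and enough information has been collected. Otherwise, it plays a small random perturbation of a safe arm. The main theorem of Khezeli and Bitar (their Theorem 3) bounds the expected regret of this policy by $O(\sqrt T\log T)$, even when the permitted risk decays like $e^{-K\sqrt t}$.

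Most of the work in the original proof goes into counting the exploration stages. The information matrix is split into a drift and a matrix martingale, and the matrix Azuma inequality of Tropp (2012) is applied over a random set of stages. The count is then controlled through an auxiliary overshoot process and a second family of confidence sets. The greedy stages are treated separately, by integrating a self-normalized tail bound.

### 1.1 Contributions

We replace these steps by two comparisons with one quantity, the expected elliptical potential
$$P_T=\sum_{t=1}^T\mathbb E\,\|X_t\|^2_{V_{t-1}^{-1}}=O(\log T).$$
Here $X_t$ is the arm played and $V_t$ is the information matrix.

- An exploration stage adds at least a constant multiple of $1/\lambda_{\min}(V_{t-1})$ to the potential, in conditional expectation. Hence the expected number of exploration stages with $\lambda_{\min}(V_{t-1})=O(\sqrt t)$ is $O(\sqrt T P_T)$.
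- At every other stage, *whether greedy or exploratory*, the regret is at most a constant times the squared estimation error. These stages cost $O(\sqrt T(1+P_T))$ in total.

The regret proof invokes no concentration inequality, and does not even use the validity of the algorithm's confidence bounds. Its two supporting lemmas are classical, and we prove each in a few lines.

The argument also avoids two side conditions that arise in the original proof, though not in the statement. Lemma 2 of Khezeli and Bitar needs a positive baseline reward. The proof of their Lemma 3 needs an auxiliary risk level to lie below the actual one, which ties the exploration parameter $c$ to $K$.

We do not recover their intermediate $O(\sqrt T)$ estimate of the expected number of exploration stages. Our argument gives $O(\sqrt T\log T)$, which is all that the theorem requires.

### 1.2 Related Literature

The closest work is Khezeli and Bitar (2020), to whom the model, the algorithm and the guarantees are due. Moradipari, Thrampoulidis, and Alizadeh (2020) and Afsharrad, Moradipari, and Lall (2025) prove high-probability regret bounds for other stagewise-safe algorithms. They also count exploration stages through matrix concentration. The eigenvalue threshold in (7) below has the same form as the one in their algorithms.

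Our supporting facts come from the literature on adaptive regression and linear bandits. The elliptical potential bound appears in Lai and Wei (1982), Dani, Hayes, and Kakade (2008), and Abbasi-Yadkori, Pál, and Szepesvári (2011). Our bound on the estimation error is the quadratic-form recursion of Lai and Wei, taken in expectation. The quadratic regret of a greedy arm on a curved set goes back at least to Rusmevichientong and Tsitsiklis (2010), and is also used by Khezeli and Bitar.

Using the potential to count the stages at which $\|X_t\|_{V_{t-1}^{-1}}$ is large is a familiar device; see Lattimore and Szepesvári (2020, Exercise 19.3) or Gaucher et al. (2024, Lemma 4). Abeille, Janz, and Pike-Burke (2025) and Güçlü, Bose, and Birge (2026) study the conditional expected information gain of other policies, and convert it into high-probability eigenvalue growth. Our contribution is to apply the counting device in conditional expectation to safe exploration, which makes eigenvalue growth unnecessary.

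### 1.3 Organization

Sections 2 and 3 fix the notation and the model. Section 4 recalls the algorithm, and Section 5 states its guarantees. The proofs are in the Appendices.

## 2 Notation

We write $\langle x,y\rangle$ and $\|x\|$ for the Euclidean inner product and norm, and $\|x\|_A^2=x^\top Ax$ for a positive definite matrix $A$. The extreme eigenvalues of $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite.

## 3 Problem Formulation

### 3.1 Linear Bandit Model

The arms form an ellipsoid
$$\mathcal X=\{\bar x+H^{1/2}u:\|u\|\le1\}\subset\mathbb R^d,$$
where $H$ is symmetric positive definite. Put $L=\max_{x\in\mathcal X}\|x\|$. At stage $t$, the learner chooses $X_t\in\mathcal X$ using its past observations and randomness independent of the noise. It then observes $Y_t=\langle X_t,\theta^*\rangle+\eta_t$.

**Assumption 1.** The unknown parameter satisfies $\|\theta^*\|\le S$ for a known $S>0$.

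**Assumption 2.** The $\eta_t$ are independent and centered, with $\mathbb E e^{\gamma\eta_t}\le e^{\gamma^2\sigma_\eta^2/2}$ for all $\gamma\in\mathbb R$. In particular, $\mathbb E\eta_t^2\le\sigma_\eta^2$.

Let $X^*$ maximize $\langle x,\theta^*\rangle$ over $\mathcal X$. The expected regret is
$$R_T=\sum_{t=1}^T\mathbb E\langle X^*-X_t,\theta^*\rangle .$$

### 3.2 Safe Linear Bandit Model

**Assumption 3 (Baseline Arm).** The learner is given $X_0\in\mathcal X$ and $b_0\in\mathbb R$ such that $\langle X_0,\theta^*\rangle\ge b_0$.

Fix a threshold $b<b_0$ and risk levels $\delta_t\in(0,1]$, and write $\Delta=b_0-b$. A policy is *$(\delta_t,b)$-safe at stage $t$* if $\mathbb P(\langle X_t,\theta^*\rangle\ge b)\ge1-\delta_t$.

## 4 The SEGE Algorithm

The algorithm has parameters $\lambda>0$, $c>0$ and
$$0<\rho<\min\Big\{1,\ \frac{\Delta}{2S\sqrt{\lambda_{\max}(H)}}\Big\}.\tag{1}$$
Ties in the maximizations below are broken by any fixed measurable rule.

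### 4.1 Regularized Least Squares Estimator

For $t\ge0$, the information matrix and the estimate are
$$V_t=\lambda I+\sum_{k=1}^tX_kX_k^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{k=1}^tX_kY_k .$$
The lower confidence bound used at stage $t\ge1$ is
$$\mathrm{LCB}_t(x)=\langle x,\widehat\theta_{t-1}\rangle-r_t\|x\|_{V_{t-1}^{-1}},\qquad r_t=\sigma_\eta\sqrt{d\log\frac{1+tL^2/\lambda}{\delta_t}}+\sqrt\lambda\,S.\tag{2}$$

### 4.2 Safe Exploration

Let $X_t^{\mathsf S}$ maximize $\mathrm{LCB}_t$ over $\mathcal X$ if the maximum is at least $b_0$, and let $X_t^{\mathsf S}=X_0$ otherwise. The exploration arm is
$$X_t^{\mathsf{SE}}=(1-\rho)X_t^{\mathsf S}+\rho U_t,\qquad U_t=\bar x+H^{1/2}\zeta_t.\tag{3}$$
The $\zeta_t$ are centered random unit vectors, independent of each other and of the noise. They satisfy $\mathrm{Cov}(U_t)\succeq\sigma^2I$ for a fixed $\sigma>0$. Khezeli and Bitar also take them to be symmetric, which we do not need.

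### 4.3 Safe Greedy Exploitation

The greedy arm $X_t^{\mathsf{CE}}$ maximizes $\langle x,\widehat\theta_{t-1}\rangle$ over $\mathcal X$.

> **Algorithm 1 (SEGE).** At stage $t$, play $X_t=X_t^{\mathsf{CE}}$ if
> $$\mathrm{LCB}_t(X_t^{\mathsf{CE}})\ge b\quad\text{and}\quad\lambda_{\min}(V_{t-1})\ge c\sqrt t.\tag{4}$$
> Otherwise, explore by playing $X_t=X_t^{\mathsf{SE}}$.

The original pseudocode prints $V_t$ in (4), although that matrix depends on the arm being chosen. We use $V_{t-1}$, as the original analysis of the greedy stages does. Remark 2 covers the other reading.

## 5 Theoretical Results

For completeness, we first record the safety guarantee. Its proof (Appendix A.1) is essentially the original one and plays no part in the regret analysis.

**Theorem 1 (Stagewise Safety).** *If $d\ge2$, SEGE is $(\delta_t,b)$-safe at every stage $t$. The same holds for $d=1$ if the factor $d$ in (2) is replaced by $2$.*

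Remark 1 shows that the case $d=1$ does need a correction. The main theorem holds in every dimension, with or without that correction.

**Theorem 2 (Expected Regret).** *Suppose that $\delta_t\ge\bar\delta e^{-K\sqrt t}$ for all $t\ge1$, where $\bar\delta\in(0,1]$ and $K\ge0$. Then there is a finite constant $C$ such that SEGE satisfies*
$$R_T\le C\sqrt T\log T\qquad\text{for all }T\ge2 .$$
*If $b_0>0$, then $C$ can be chosen independently of $\theta^*$.*

The horizon $T=1$ is omitted only because $\log1=0$. The explicit bound (10) holds for all $T\ge1$.

The proof is in Appendix A.2. It singles out the stages at which the algorithm explores while $\lambda_{\min}(V_{t-1})<a\sqrt t$, for a suitable constant $a\ge c$, and charges them to the potential. At any other exploration stage, the confidence width is at most $\Delta/2$. The greedy arm can then be rejected only if the estimation error exceeds a fixed constant. Such a stage can therefore be charged to the squared error, exactly as a greedy stage is.

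## Appendices

Throughout, we put $\kappa=1+L^2/\lambda$ and use the bounds $\lambda I\preceq V_t\preceq(\lambda+tL^2)I$.

### A.1 Proof of Theorem 1

We may assume $\delta_t<1$. Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, under Assumptions 1 and 2 and for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|\widehat\theta_s-\theta^*\|_{V_s}\le\sigma_\eta\sqrt{\log(\det V_s/\lambda^d)+2\log(1/\delta)}+\sqrt\lambda\,S\quad\text{for all }s\ge0.$$
For $s=t-1$ and $\delta=\delta_t$, the right side is at most $r_t$. So, with probability at least $1-\delta_t$, we have $\mathrm{LCB}_t(x)\le\langle x,\theta^*\rangle$ for all $x$.

On this event, a greedy arm that passes (4) has expected reward at least $b$, and $X_t^{\mathsf S}$ has expected reward at least $b_0$. Since $\mathcal X$ has diameter $2\sqrt{\lambda_{\max}(H)}$, (1) and (3) give
$$\langle X_t^{\mathsf{SE}},\theta^*\rangle\ge b_0-\rho S\|U_t-X_t^{\mathsf S}\|\ge b.\qquad\blacksquare$$

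**Remark 1.** For $d=1$, the uncorrected radius can be unsafe. Take $\mathcal X=[-1,1]$, $\theta^*=S=X_0=b_0=c=1$, $b=\lambda=1/2$, and standard Gaussian noise. Then $X_1=1$ with probability $1/2$. If also $\eta_1\le-7/4-\sqrt{3/2}\,r_2$, the unsafe arm $-1$ is played at stage 2. This event has probability $\delta_2^{3/4+o(1)}$ as $\delta_2\to0$, which eventually exceeds $\delta_2$.

### A.2 Proof of Theorem 2

If $\theta^*=0$, the regret is zero, so assume $\theta^*\ne0$. Write
$$m_t=\lambda_{\min}(V_{t-1}),\qquad e_t=\|\widehat\theta_{t-1}-\theta^*\|,\qquad w_t=\|X_t\|_{V_{t-1}^{-1}}^2,\qquad P_T=\sum_{t=1}^T\mathbb Ew_t .$$
The following two lemmas are proved in Appendices A.3 and A.4.

**Lemma 1 (Potential and Estimation Error).** *For $1\le t\le T$,*
$$P_T\le\kappa d\log(1+TL^2/\lambda),\tag{5}$$
$$\mathbb E[m_te_t^2]\le\lambda S^2+\sigma_\eta^2P_T.\tag{6}$$

**Lemma 2 (Greedy Regret).** *For every $t\ge1$,*
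$$\langle X^*-X_t^{\mathsf{CE}},\theta^*\rangle\le\frac{2\lambda_{\max}(H)}{\|\theta^*\|_H}\,e_t^2 .$$

The hypothesis on $\delta_t$ gives $r_t^2=O(\sqrt t)$, so the constants
$$a=\max\Big\{c,\ \sup_{t\ge1}\frac{4L^2r_t^2}{\Delta^2\sqrt t}\Big\},\qquad M=\max\Big\{\frac{2\lambda_{\max}(H)}{\|\theta^*\|_H},\ \frac{8L^3S}{\Delta^2}\Big\}\tag{7}$$
are finite. Let $A_t$ be the event that the algorithm explores at stage $t$ and $m_t<a\sqrt t$. This event belongs to $\mathcal F_{t-1}$, the $\sigma$-field generated by $(\zeta_k,\eta_k)_{k<t}$.

*Stages at which $A_t$ occurs.* On $A_t$, the arm $X_t$ is an $\mathcal F_{t-1}$-measurable vector plus $\rho U_t$, and $U_t$ is independent of $\mathcal F_{t-1}$. Hence $\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]\succeq\rho^2\sigma^2I$ on $A_t$. For $t\le T$, it follows that on $A_t$,
$$\mathbb E[w_t\mid\mathcal F_{t-1}]\ \ge\ \rho^2\sigma^2\operatorname{trace}(V_{t-1}^{-1})\ \ge\ \frac{\rho^2\sigma^2}{m_t}\ \ge\ \frac{\rho^2\sigma^2}{a\sqrt T}.$$
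Since $w_t\ge0$ everywhere, taking expectations and summing gives
$$\sum_{t=1}^T\mathbb P(A_t)\le\frac{a\sqrt T}{\rho^2\sigma^2}\,P_T.\tag{8}$$

*All other stages.* We claim that outside $A_t$,
$$m_t\ge c\sqrt t\qquad\text{and}\qquad\langle X^*-X_t,\theta^*\rangle\le Me_t^2 .$$
At a greedy stage, this follows from (4) and Lemma 2. At an exploration stage outside $A_t$, we have $m_t\ge a\sqrt t\ge c\sqrt t$, so the first test in (4) must have failed. The greedy arm does at least as well as $X_0$ under $\widehat\theta_{t-1}$, and $Lr_t/\sqrt{m_t}\le\Delta/2$ by (7). Therefore
$$b>\mathrm{LCB}_t(X_t^{\mathsf{CE}})\ge\langle X_0,\widehat\theta_{t-1}\rangle-\frac{Lr_t}{\sqrt{m_t}}\ge b_0-Le_t-\frac\Delta2 .$$
Thus $e_t>\Delta/(2L)$, and so $Me_t^2\ge2LS$. No arm has regret greater than $2LS$, which proves the claim.

*Summation.* By the claim, every stage satisfies
$$\langle X^*-X_t,\theta^*\rangle\le2LS\,\mathbf 1_{A_t}+\frac{M}{c\sqrt t}\,m_te_t^2.\tag{9}$$
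Take expectations and sum, using (6), (8) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. For every $T\ge1$, this gives
$$R_T\le2\sqrt T\left(\frac{LSa}{\rho^2\sigma^2}\,P_T+\frac Mc\big(\lambda S^2+\sigma_\eta^2P_T\big)\right).\tag{10}$$
The regret bound now follows from (5).

The resulting constant depends on $\theta^*$ only through $M$. If $b_0>0$, Assumption 3 gives $\|\theta^*\|_H\ge b_0\sqrt{\lambda_{\min}(H)}/L$, which bounds $M$ uniformly. $\blacksquare$

**Remark 2.** Suppose the eigenvalue test in (4) is applied instead to $V_{t-1}+X_t^{\mathsf{CE}}(X_t^{\mathsf{CE}})^\top$. This matrix is $\mathcal F_{t-1}$-measurable, and its minimum eigenvalue lies between $m_t$ and $\kappa m_t$. The only change is that greedy stages now satisfy $m_t\ge c\sqrt t/\kappa$. Hence (9) and (10) hold with $\kappa M$ in place of $M$.

### A.3 Proof of Lemma 1

The rank-one update of $V_{t-1}$ gives $\det V_t=(1+w_t)\det V_{t-1}$. Since $1+w_t\le\kappa$, we also have $w_t\le(1+w_t)\log(1+w_t)\le\kappa\log(1+w_t)$. Therefore
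$$\sum_{t=1}^Tw_t\le\kappa\log\frac{\det V_T}{\lambda^d}\le\kappa d\log(1+TL^2/\lambda),$$
which proves (5).

For (6), put $Z_k=V_k(\widehat\theta_k-\theta^*)$, so that $Z_0=-\lambda\theta^*$ and $Z_k=Z_{k-1}+\eta_kX_k$. We have $V_k^{-1}\preceq V_{k-1}^{-1}$, and $\eta_k$ is centered and independent of $(Z_{k-1},V_{k-1},X_k)$. Hence
$$\mathbb E\|Z_k\|_{V_k^{-1}}^2\le\mathbb E\|Z_{k-1}+\eta_kX_k\|_{V_{k-1}^{-1}}^2\le\mathbb E\|Z_{k-1}\|_{V_{k-1}^{-1}}^2+\sigma_\eta^2\,\mathbb Ew_k .$$
Iterating from $\|Z_0\|^2_{V_0^{-1}}\le\lambda S^2$ gives $\mathbb E\|Z_{t-1}\|_{V_{t-1}^{-1}}^2\le\lambda S^2+\sigma_\eta^2P_T$. Finally,
$$m_te_t^2\le\|\widehat\theta_{t-1}-\theta^*\|^2_{V_{t-1}}=\|Z_{t-1}\|_{V_{t-1}^{-1}}^2.\qquad\blacksquare$$

### A.4 Proof of Lemma 2

Write $X^*=\bar x+H^{1/2}p$ and $X_t^{\mathsf{CE}}=\bar x+H^{1/2}q$, where $p=H^{1/2}\theta^*/\|\theta^*\|_H$ is a unit vector and $\|q\|\le1$. The gap $g=\langle X^*-X_t^{\mathsf{CE}},\theta^*\rangle$ satisfies
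$$g=\|\theta^*\|_H\big(1-\langle p,q\rangle\big)\ge\tfrac12\|\theta^*\|_H\|p-q\|^2 .$$
Since $X_t^{\mathsf{CE}}$ is optimal for $\widehat\theta_{t-1}$, it also satisfies
$$g\le\langle X^*-X_t^{\mathsf{CE}},\theta^*-\widehat\theta_{t-1}\rangle\le\sqrt{\lambda_{\max}(H)}\,\|p-q\|\,e_t .$$
Comparing the two bounds gives $\|p-q\|\le2\sqrt{\lambda_{\max}(H)}\,e_t/\|\theta^*\|_H$. Substituting this into the second bound proves the lemma. $\blacksquare$
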